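# Lower Bounds on the Conditioning of Matrix-Free Newton-Type Steps without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** For equality-constrained problems satisfying the second-order sufficient condition but no constraint qualification, superlinear convergence can be obtained by a vanishing regularization, which makes the subproblems ill-conditioned, or by a singular-value decomposition of the constraint Jacobian, as proposed by Izmailov and Solodov. We show that a broad class of methods cannot avoid both costs. A step in this class sees the optimality residual and the Hessian of the Lagrangian, may be randomized, and solves one linear system, possibly with auxiliary unknowns. Setting up the system, applying its matrix once, and recovering the step take a fixed number $T\le l/20$ of Jacobian–vector products, where the number $l$ of constraints is large. Suppose that each step reduces the error superlinearly. If the rank of the Jacobian is not supplied, the condition number is unbounded near the solution of some strongly convex quadratic program whose Jacobian has all its nonzero singular values in $[1/3,2]$. If the rank is supplied, two bounds hold on some such program with probability above $1/2$. A matrix of degree $d$ in the Jacobian, with norm at most one throughout the problem class, has an inverse of norm $\Omega(l/(d\log l))$. A matrix without nested products, however scaled, has condition number $\Omega(l/(T^2\log l))$. Up to the logarithm, a quadratically convergent method attains the first bound, and also the second for $T=2$.

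**Key words.** degenerate constraints, Newton method, stabilized SQP, condition number, matrix–vector complexity, polynomial method

**AMS subject classifications.** 90C30, 90C60, 65K05, 65F35

## 1. Introduction

This paper concerns the problem

$$
\text{minimize } f(x)\quad\text{subject to } F(x)=0, \tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$ have locally Lipschitz second derivatives. Put

$$
L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle,\qquad \Phi(x,\lambda)=(L_x(x,\lambda),F(x)).
$$

Let $\Phi(\bar x,\bar\lambda)=0$, and let the second-order sufficient condition (SOSC) hold with some $\mu>0$:

$$
\langle L_{xx}(\bar x,\bar\lambda)v,v\rangle\ge\mu\|v\|^2\quad\forall\,v\in\ker F'(\bar x). \tag{1.2}
$$

If $r=\operatorname{rank}F'(\bar x)$ is less than $l$, then $\Phi'(\bar x,\bar\lambda)$ is singular.

Izmailov and Solodov [10] showed that (1.2) alone still permits quadratic convergence. From one singular-value decomposition (SVD) of the Jacobian, they identify $r$, approximate the projector onto $\ker F'(\bar x)^{\mathrm T}$, and build a system with a nondegenerate solution. Stabilized methods [18, 19] need no decomposition, but their matrices become singular in the limit. In [10, section 5] these two costs are weighed against each other. We ask whether some other construction avoids both.

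We measure the cost of a construction by the number $T$ of products with the Jacobian or its transpose. The whole Jacobian, and hence its SVD, is available after $l$ products. The table summarizes what is possible for the superlinear steps defined in section 2, on quadratic programs whose Jacobians have nonzero singular values in $[1/3,2]$.

| Information available | Worst-case conditioning of the subproblem | Source |
|---|---|---|
| $T\le l/20$, rank unknown | unbounded near the solution | Theorem 3.4 |
| $T\le l/20$, rank known, normalized matrix of degree $d$ | $\Omega(l/(d\log l))$; $O(l/d)$ is attainable with $T=O(d)$ | Theorems 4.4, 5.1 |
| $T\le l/20$, rank known, no nested products | $\Omega(l/(T^2\log l))$; $O(l)$ is attainable with $T=2$ | Theorems 4.6, 5.1 |
| $T=l+2$ | $O(1)$ | [10] |

In the second row the matrix has norm at most one on the whole class, and conditioning means the norm of its inverse. Elsewhere it means the ordinary condition number. For randomized steps the statements hold with constant probability.

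The proofs rest on two facts. A step that is very accurate on Jacobians of rank $r$ has a nearly singular matrix on neighboring Jacobians of rank $r-1$. On the other hand, a bounded matrix polynomial of low degree rarely passes from nearly singular to well conditioned when the rank rises by one.

Section 2 describes the methods and the test problems. Sections 3 and 4 treat unknown and known rank, respectively. Section 5 gives the matching algorithm. Section 6 discusses earlier work and the limits of the results.

Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\Pi_X$ is the orthogonal projector onto $X$. We write $\operatorname{cond}J=\|J\|\,\|J^{-1}\|$, with the value $\infty$ for singular $J$. The letters $c$ and $C$ denote positive absolute constants.

## 2. Steps with a budget of Jacobian products

A *circuit* takes an input $y\in\mathbf R^N$, computes

$$
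u_j=A_j\Big(R_jy+\sum_{i<j}C_{ji}u_i\Big),\qquad A_j\in\{A,A^{\mathrm T}\},\quad j=1,2,\dots, \tag{2.1}
$$

and returns $U_0y+\sum_jU_ju_j$. The coefficient matrices are arbitrary, and each $u_j$ counts as one product. The circuit is *flat* if all $C_{ji}$ vanish.

**Definition 2.1.** A *step with budget $T$* receives $\Phi(x,\lambda)$ and $L_{xx}(x,\lambda)$, and has access to $A=F'(x)$ through products $Av$ and $A^{\mathrm T}w$. It has three stages.

1. *Preparation.* An arbitrary measurable, adaptive, randomized computation produces an integer $N>T$, vectors $h\in\mathbf R^N$ and $\Delta_0\in\mathbf R^n$, and two circuits. These represent an $N\times N$ matrix $J(A)$ and an $n\times N$ matrix $E(A)$.
2. *Subproblem.* The system $J(A)y=h$ is solved exactly, free of charge.
3. *Recovery.* The primal step is $\Delta x=\Delta_0+E(A)y$.

The preparation and the two circuits together contain at most $T$ products. The step has *degree* $d\ge1$ if the entries of $J(\cdot)$ are always polynomials of degree at most $d$. It is *flat* if the circuit for $J$ is always flat.

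One can always take $d=T$, and $d=1$ for flat steps. The definition allows stabilization, bordering, aggregation of constraints, polynomial preconditioning, and any number of auxiliary unknowns. If a method is initialized once and then applies Newton's method to a fixed system, the definition applies to the initialization together with the first iteration.

Replacing the occurrences of $A$ in (2.1) by $A'$ one at a time gives

$$
\operatorname{rank}(J(A)-J(A'))\le T\operatorname{rank}(A-A'). \tag{2.2}
$$

Let $n=4l$, and let $\mathcal Q_r$ be the class of problems

$$
\text{minimize } \tfrac12\|x\|^2\quad\text{subject to } Ax=0, \tag{2.3}
$$

where $A$ has rank $r$ and its nonzero singular values lie in $[1/3,2]$. The solution is $\bar x=0$, and (1.2) holds with $\mu=1$ for every multiplier.

Fix a unit vector $g\in\mathbf R^n$ and put $\xi=\Pi_{\ker A}\,g$. For $\varepsilon>0$, the *test point* is

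$$
x_\varepsilon=\varepsilon\xi,\qquad\lambda_\varepsilon=\varepsilon(A^{\mathrm T})^{+}g .
$$

Its distance to the primal-dual solution set is between $\varepsilon/2$ and $3\varepsilon$. Its residual is $(\varepsilon g,0)$, whatever $A$ is. For a step from this point, put

$$
\operatorname{err}=\|x_\varepsilon+\Delta x\|/\varepsilon,
$$

with $\operatorname{err}=\infty$ if $J(A)$ is singular. The step is *superlinear on $\mathcal Q_r$* if, for each problem in $\mathcal Q_r$, $\operatorname{err}\to0$ in probability as $\varepsilon\to0$. No uniformity over the class is required.

*Example 2.1.* On (2.3), stabilized sequential quadratic programming (SQP) and the method of [10] use, for small $\varepsilon$, the matrices

$$
\begin{pmatrix}I&A^{\mathrm T}\\A&-\varepsilon I\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}I&A^{\mathrm T}\\A&\Pi_{\ker A^{\mathrm T}}\end{pmatrix}.
$$

Both steps are flat. The first has $T=2$, $\operatorname{err}\le9\varepsilon$, and condition number of order $1/\varepsilon$ when $r<l$. The second has $T=l+2$, $\operatorname{err}=0$, and condition number at most $26$.

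## 3. Unknown rank

In sections 3 and 4, $l$ is even and larger than an absolute constant, $1\le T\le l/20$, and a step with budget $T$ is given. All estimates are uniform in $\varepsilon$.

We draw $A=PG$. Here $P$ is a uniformly distributed orthogonal projector of rank $r\in\{l/2,\,l/2-1\}$ in $\mathbf R^l$, and $G$ is an independent $l\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. We write $\Pr_r$ for probability over $A$ and the random choices of the step, and $\Pr=\Pr_{l/2}$. In proving probability estimates we may fix those random choices.

Let $\mathcal G$ be the event that all singular values of $G$ lie in $[1/3,2]$. By the Gaussian singular-value bounds [5, Theorem II.13], it fails with probability at most $2e^{-l/18}$. On $\mathcal G$ the problem belongs to $\mathcal Q_r$.

To analyze the preparation, we reveal more than it asks for. We maintain subspaces $X\subset\mathbf R^l$ and $V\subset\mathbf R^n$, initially zero, such that $PX\subset X$, $GV\subset X$, and $P|_X$, $G^{\mathrm T}|_X$, $G|_V$ are known. There are two moves.

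- A *left move* with $w$ chooses a unit $w'\in X^\perp$ with $w\in X+\mathbf Rw'$. It reveals $Pw'$, adds $Pw'$ and $(I-P)w'$ to $X$, and reveals $G^{\mathrm T}$ on these vectors.
- A *right move* with $v$ chooses a unit $v'\in V^\perp$ with $v\in V+\mathbf Rv'$. It reveals $Gv'$, adds $v'$ to $V$, and finishes as a left move with $Gv'$.

These moves determine $A^{\mathrm T}w$ and $Av$, respectively. The record of everything revealed is the *history*.

**Proposition 3.1.** *After $t\le l/10$ moves, almost surely $\dim X=2t$ and $\operatorname{rank}P|_X=t$. Given the history, $P|_{X^\perp}$ is a uniformly distributed projector of rank $r-t$. The matrix $\Pi_{X^\perp}G$ vanishes on $V$. As a map from $V^\perp$ to $X^\perp$, it conditionally has independent $\mathcal N(0,1/n)$ entries and is independent of $P$.*

*Proof.* We use induction on $t$. Revealing rows or columns of a Gaussian matrix, in orthonormal bases determined by the history, leaves the other entries independent and Gaussian. For the projector, orthogonal invariance gives

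$$
Pw'=\beta w'+\sqrt{\beta(1-\beta)}\,w'',\qquad \beta\sim\operatorname{Beta}\Big(\frac{r-t}2,\frac{l-r-t}2\Big), \tag{3.1}
$$

where $w''$ is an independent uniform unit vector orthogonal to $X$ and $w'$. Almost surely $0<\beta<1$, so $X$ gains one direction in $\operatorname{im}P$ and one in $\ker P$. Given $Pw'$, the law of $P$ remains invariant under the orthogonal maps that fix the new $X$ pointwise. □

We next show that the preparation does not come too close to $\xi$.

**Proposition 3.2.** *Let $r=l/2$ and $\gamma=8^{-T}/6$. At the end of the preparation, $\operatorname{dist}(\xi,V)\ge\gamma$ with probability at least $1-C/l$.*

*Proof.* Let $v_1,\dots,v_k$, $k\le T$, be the orthonormal vectors added to $V$. Just before $v_j$ is added, $Av_1,\dots,Av_{j-1}$ lie in $X$. Given the history and $P$, the vector $\Pi_{X^\perp}Av_j=P\Pi_{X^\perp}Gv_j$ is centered Gaussian in a space of dimension at least $0.45\,l$, with variance $1/(4l)$ in each coordinate. Its norm is at least $1/4$, except with probability $e^{-cl}$.

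Outside these exceptional events, the product of the singular values of $A|_V$ is at least $4^{-k}$. On $\mathcal G$ each of them is at most $2$, so $\|Av\|\ge8^{-T}\|v\|$ on $V$. Since $A\xi=0$,

$$
8^{-T}\|\Pi_V\xi\|\le\|A\Pi_{V^\perp}\xi\|\le2\operatorname{dist}(\xi,V).
$$

Thus $\|\xi\|\le3\cdot8^T\operatorname{dist}(\xi,V)$. Finally, $\|\xi\|^2\ge\|\Pi_{\ker G}\,g\|^2$, and the latter has mean $3/4$ and variance $O(1/l)$. Hence $\|\xi\|\ge1/2$, except with probability $C/l$. □

Let $r=l/2$. Suppose that the preparation has been followed by some left moves, with $t\le l/10$ moves in all, and put $m=l-2t$. Given the history, choose a uniformly random orthonormal basis $q_1,\dots,q_m$ of $X^\perp$, independent of $G$. For $\zeta\in\{0,1\}^m$ define

$$
P(\zeta)=P\Pi_X+\sum_{i=1}^m\zeta_iq_iq_i^{\mathrm T},\qquad A(\zeta)=P(\zeta)G. \tag{3.2}
$$

By Proposition 3.1 we may generate $A$ as $A(z)$, where $z$ is an independent uniform vector with $m/2$ ones. Obtain $z^-$ by changing a uniformly chosen one of $z$ to zero, and put $A^-=A(z^-)$. In expressions such as $J(A^-)$, the circuit is the one fixed by the history.

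**Proposition 3.3.** *Let $M\ge1$. With probability at most $C/l$, the matrix $J(A^-)$ is nonsingular and*

$$
\|J(A^-)^{-1}J(A)\|\le M,\qquad\operatorname{err}\le(l^6M)^{-T}. \tag{3.3}
$$

*Proof.* Let $i$ be the changed coordinate. Condition on the history, the basis, $z$, $i$, and the vectors $G^{\mathrm T}q_j$ for $j\ne i$. This fixes $A^-$, and we may assume that $J(A^-)$ is nonsingular.

Write $G^{\mathrm T}q_i=\bar s\,a$ with $\|a\|=1$ and $\bar s>0$. Then $a$ is uniform on the unit sphere of $V^\perp$. The length $\bar s$ is independent of $a$ and, being a $\chi$ variable divided by $\sqrt n$, has density at most $\sqrt n$. Put

$$
A_s=A^-+s\,q_ia^{\mathrm T},
$$

so that $A=A_{\bar s}$. Since $q_i\perp\operatorname{im}A^-$, we have $\ker A=\ker A^-\cap a^\perp$. Thus $\xi$ does not depend on $\bar s$, and $\langle a,\xi\rangle=0$.

Let $p(s)$ be the value of $-\Delta x/\varepsilon$ obtained by using $A_s$ in both circuits. Then $\operatorname{err}=\|p(\bar s)-\xi\|$, and $p(0)$ does not depend on $a$. We claim that, outside an event of probability $C/l$,

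$$
\|p(0)-\xi\|\ge\gamma/(2l^2). \tag{3.4}
$$

If $\operatorname{dist}(p(0),V)\le\gamma/2$, this follows from Proposition 3.2. Otherwise, use $\|p(0)-\xi\|\ge|\langle a,p(0)\rangle|$ and the fact that a fixed coordinate of $a$ has modulus below $l^{-2}$ with probability at most $C\sqrt n\,l^{-2}$.

Now condition also on $a$. Let $v$ be the unit vector in the direction of $p(0)-\xi$, and put

$$
\varphi(s)=\frac{\det J(A_s)}{\det J(A_0)}\,\langle v,p(s)-\xi\rangle .
$$

This is a polynomial of degree at most $T$. Indeed, the subproblem and the equations (2.1) of both circuits form a square linear system for $y$ and all the $u_j$. Its matrix is affine in $s$, with linear part of rank at most $T$. Its determinant is $\det J(A_s)$, because the block belonging to the $u_j$ is unit triangular. Up to a constant factor, $\varphi$ is the determinant of this matrix bordered by a constant row and column.

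Except with probability $C/l$, we have $\bar s\le2$ and $|\bar s-s_j|\ge l^{-3}$ for every complex root $s_j$ of $\varphi$. In that case

$$
\Big|1-\frac{\bar s}{s_j}\Big|\ge\frac{|s_j-\bar s|}{|s_j-\bar s|+2}\ge\frac1{3l^3}.
$$

Together with (3.4), this gives

$$
|\varphi(\bar s)|\ge\frac{\gamma}{2l^2}(3l^3)^{-T}\ge(288\,l^5)^{-T}>l^{-6T}.
$$

By (2.2), all but at most $T$ eigenvalues of $J(A^-)^{-1}J(A)$ equal one. Hence (3.3) would imply $|\varphi(\bar s)|\le M^T\operatorname{err}\le l^{-6T}$, a contradiction. □

**Theorem 3.4.** *For every step with budget $T\le l/20$ and every $\kappa\ge1$,*

$$
\Pr\nolimits_{l/2}\{\operatorname{cond}J(A)\le\kappa,\ \operatorname{err}\le(l^6\kappa^2)^{-T}\}+\Pr\nolimits_{l/2-1}\{\operatorname{cond}J(A)\le\kappa\}\le\tfrac43. \tag{3.5}
$$

*If the step is superlinear on $\mathcal Q_{l/2}$, then there is one problem in $\mathcal Q_{l/2}\cup\mathcal Q_{l/2-1}$ such that, for every $\kappa$, we have $\operatorname{cond}J(A)>\kappa$ with probability above $1/4$ for arbitrarily small $\varepsilon$.*

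*Proof.* Add left moves so that there are exactly $T$ moves. Suppose that $J(A)$ and $J(A^-)$ both have condition number at most $\kappa$. By (2.2) and $N>T$, they agree on some unit vector. Hence $\|J(A)\|\le\kappa\|J(A^-)\|$, and so $\|J(A^-)^{-1}J(A)\|\le\kappa^2$. By Proposition 3.3, the first term in (3.5) plus $\Pr\{\operatorname{cond}J(A^-)\le\kappa\}$ is at most $1+C/l$.

Given the history, $A^-$ has the same law as $A$ has under $\Pr_{l/2-1}$. It remains to compare the two laws of the history. They differ only through $\beta$ in (3.1). With $\alpha=(l/2-t)/2$, the relative entropy of $\operatorname{Beta}(\alpha,\alpha)$ with respect to $\operatorname{Beta}(\alpha-\frac12,\alpha+\frac12)$ is

$$
\log\frac{\Gamma(\alpha-\frac12)\Gamma(\alpha+\frac12)}{\Gamma(\alpha)^2}\le\log\frac{\alpha}{\alpha-\frac12}\le\frac3l .
$$

Here we used the symmetry of the first law and $\Gamma(\alpha+\frac12)^2\le\alpha\Gamma(\alpha)^2$. By the chain rule and Pinsker's inequality, the total variation distance between the histories is at most $\sqrt{3T/(2l)}<0.28$. This proves (3.5).

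For a fixed problem, let $\pi_\kappa(A)$ be the lower limit, along $\varepsilon=1/j$, of the probability that $\operatorname{cond}J(A)\le\kappa$. For a superlinear step, the probability that $\mathcal G$ holds and the error condition in (3.5) fails tends to zero, by dominated convergence. Fatou's lemma gives

$$
\mathbf E_{l/2}[\pi_\kappa1_{\mathcal G}]+\mathbf E_{l/2-1}[\pi_\kappa1_{\mathcal G}]\le4/3.
$$

By monotone convergence the same holds for $\sup_\kappa\pi_\kappa$. This supremum is therefore below $3/4$ for some problem in the two classes. □

## 4. Known rank

From now on $r=l/2$, and the step may be designed for this rank. Near-singularity at rank $r-1$ is then no defect in itself. We show that it forces poor conditioning at rank $r$.

### 4.1. Matrix polynomials on the cube

For a function $H$ on $\{0,1\}^m$, put

$$
\mathcal DH(\zeta)=\frac12\sum_{i=1}^m\big(H(\zeta)-H(\zeta^{(i)})\big),
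$$

where $\zeta^{(i)}$ is $\zeta$ with its $i$th coordinate flipped. The operator $\mathcal D$ multiplies a Walsh function of degree $k$ by $k$, and $e^{-t\mathcal D}$ is an averaging operator for $t\ge0$; see [14].

We also use Markov's polynomial inequality: a real polynomial of degree $j$, bounded in modulus by $M$ on an interval of length $t_0$, has derivative bounded there by $2j^2M/t_0$.

**Proposition 4.1.** *Let $H$ be a symmetric matrix polynomial of degree at most $D\ge1$. Suppose that $\|H(\zeta)\|\le1$ and $\|H(\zeta)-H(0)\|_F\le B$ on $\{0,1\}^m$. Then for every integer $j\ge1$,*

$$
\|\mathcal DH(\zeta)\|\le30jD
$$

*outside a fraction $Be^{-j}$ of the cube.*

*Proof.* Under the uniform measure, Parseval's identity gives $\mathbf E\|\mathcal D^kH\|_F\le D^kB$ for $k\ge1$. Put $t_0=j/(e^2D)$ and

$$
R(\zeta)=\sum_{k>j}\frac{t_0^k}{k!}\|\mathcal D^kH(\zeta)\|_F .
$$

Since $k!\ge(k/e)^k$, we have $\mathbf ER\le B\sum_{k>j}e^{-k}\le Be^{-j}$. Thus $R\le1$ outside the stated fraction.

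Fix $\zeta$ with $R(\zeta)\le1$ and a unit vector $\psi$. The function $t\mapsto\langle\psi,e^{-t\mathcal D}H(\zeta)\psi\rangle$ has modulus at most $1$. Its Taylor polynomial of degree $j$ therefore has modulus at most $2$ on $[0,t_0]$. Markov's polynomial inequality at $t=0$ gives

$$
|\langle\psi,\mathcal DH(\zeta)\psi\rangle|\le4j^2/t_0\le30jD.\qquad\square
$$

For an integer $\nu\ge1$, let $p_\nu$ be the Fejér polynomial of degree $\nu-1$, defined by $p_\nu(\sin^2\theta)=\sin^2(\nu\theta)/(\nu\sin\theta)^2$. On $[0,1]$,

$$
\max\{0,1-\nu^2u\}\le p_\nu(u)\le\min\{1,1/(\nu^2u)\}. \tag{4.1}
$$

The bound $1-\nu^2u$ follows from $p_\nu(0)=1$ and Markov's inequality applied to $p_\nu-\frac12$. The other bounds are immediate.

**Proposition 4.2.** *Let $m\in[l/2,l]$ be even, and let $\tilde J$ be a square matrix polynomial of degree at most $d$. Suppose that $\|\tilde J(\zeta)\|\le1$ and $\operatorname{rank}(\tilde J(\zeta)-\tilde J(0))\le l^2$ on $\{0,1\}^m$. Then for $K\ge1$ and $z,z^-$ as in section 3,*

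$$
\Pr\{\sigma_{\min}(\tilde J(z^-))\le l^{-2},\ \sigma_{\min}(\tilde J(z))\ge1/K\}\le CKd\,\frac{\log l}l .
$$

*Proof.* We may assume $K\le l$. Put $\nu=\lceil2K\rceil\le3K$ and $H=p_\nu(\tilde J^{\mathrm T}\tilde J)$. Then $0\preceq H\preceq I$, and $H$ has degree at most $D=6Kd$.

For square matrices $M,M'$, the range of $p_\nu(M)-p_\nu(M')$ lies in $\sum_{k<\nu}M^k\operatorname{im}(M-M')$. Hence $H(\zeta)-H(0)$ has rank at most $2\nu l^2\le l^4$. Its norm is at most one, so Proposition 4.1 applies with $B=l^2$. Take $j=\lceil4\log l\rceil$. The vectors with $m/2-1$ ones make up at least $1/(3l)$ of the cube, and $z^-$ is uniform among them. Therefore

$$
\|\mathcal DH(z^-)\|\le CKd\log l \tag{4.2}
$$

except with probability $3/l$.

Fix $z^-$ satisfying (4.2) and $\sigma_{\min}(\tilde J(z^-))\le l^{-2}$. Let $\psi$ be a corresponding unit right singular vector. By (4.1), $\langle\psi,H(z^-)\psi\rangle\ge1-9l^{-2}$.

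Suppose that $\sigma_{\min}(\tilde J)\ge1/K$ at exactly $k$ neighbors of $z^-$. At these neighbors $H\preceq I/4$, and at all others $H\preceq I$. Thus

$$
2\langle\psi,\mathcal DH(z^-)\psi\rangle\ge\tfrac34k-9m/l^2,
$$

and (4.2) gives $k\le CKd\log l$. Given $z^-$, the vector $z$ is uniform among $m/2+1$ neighbors, which proves the assertion. □

**Proposition 4.3.** *In the setting of (3.2), let the step have degree $d$. Let $s_0>0$ depend only on the history, the basis, and $G$. Suppose that, on $\mathcal G$, $\|J(A(\zeta))\|\le s_0$ for all $\zeta\in\{0,1\}^m$. Then for $K\ge1$,*

$$
\Pr\{\sigma_{\min}(J(A))\ge s_0/K,\ \operatorname{err}\le l^{-8T}\}\le CKd\,\frac{\log l}l .
$$

*Proof.* Given the history, the basis, and $G$ satisfying $\mathcal G$, the polynomial $\tilde J(\zeta)=J(A(\zeta))/s_0$ satisfies the hypotheses of Proposition 4.2, by (2.2). This bounds the part of the event on which $\sigma_{\min}(J(A^-))\le s_0l^{-2}$. On the remaining part, $\|J(A^-)^{-1}J(A)\|\le l^2$, and Proposition 3.3 applies with $M=l^2$. □

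### 4.2. Normalized steps

Call a step *normalized* if $\|J(A)\|\le1$ for every problem in $\mathcal Q_{l/2}$, every test point, and every outcome of its random choices. Nothing is assumed about other ranks.

**Theorem 4.4.** *For every normalized step with budget $T\le l/20$ and degree $d$, and every $\kappa\ge1$,*

$$
\Pr\{\|J(A)^{-1}\|\le\kappa,\ \operatorname{err}\le l^{-8T}\}\le C\kappa d\,\frac{\log l}l .
$$

*If the step is superlinear on $\mathcal Q_{l/2}$, then on some problem in this class*

$$
\|J(A)^{-1}\|>\frac{c\,l}{d\log l}
$$

*with probability above $1/2$ for arbitrarily small $\varepsilon$.*

*Proof.* We verify the hypothesis of Proposition 4.3 with $s_0=1$, making no moves after the preparation. Assume $\mathcal G$, and fix $\zeta$ and $y$. In computing $J(A(\zeta))y$, the circuit applies $P(\zeta)$ to at most $T$ vectors $w_j$.

Let $X'$ be spanned by $X$ and all the vectors $P(\zeta)w_j$ and $(I-P(\zeta))w_j$. This subspace is invariant under $P(\zeta)$, and the restriction has rank and nullity at most $2T$. It therefore extends to an orthogonal projector $P'$ of rank $l/2$ in $\mathbf R^l$.

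The matrix $A'=P'G$ defines a problem in $\mathcal Q_{l/2}$. It gives the same answers as $A$ during the preparation, and so leads to the same circuit. Moreover, $J(A')y=J(A(\zeta))y$. Hence $\|J(A(\zeta))y\|\le\|y\|$, which proves the first assertion.

For the second, take $\kappa=cl/(d\log l)$ with $c$ so small that the probability bound is at most $1/4$. If $\kappa<1$, there is nothing to prove. Otherwise apply Fatou's lemma as in Theorem 3.4. □

### 4.3. Flat steps with arbitrary scaling

The norm of $J(A)$ could be much smaller on typical problems than its maximum over the class. For flat steps we control this effect and bound the ordinary condition number.

Consider a map $\mathcal A(Z)=\sum_{j=1}^{T'}U_jZR_j$ with $T'\le T$. If $Z_k$ is the $k$th column of $Z$, then

$$
\mathcal A(Z)\psi=\sum_kU_{\psi,k}Z_k,\qquad U_{\psi,k}=\sum_j(R_j\psi)_kU_j .
$$

Let $\tau(U)$ be the Frobenius distance from $U$ to the matrices of rank at most $2T$, and define

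$$
\Lambda(\mathcal A)=\max_{\|\psi\|=1}\Big(\sum_k\tau(U_{\psi,k})^2\Big)^{1/2}.
$$

**Proposition 4.5.** *If $80T^2\le l$, there is a subspace $W$ of dimension at most $T'l/(20T)$ such that*

$$
\|\mathcal A(Z)\|\le7T^{3/2}l^{-1/2}\Lambda(\mathcal A)\|Z\|\quad\text{whenever }\operatorname{im}Z\perp W.
$$

*Proof.* For $\eta>0$ put $\tau_\eta=\tau+\eta\|\cdot\|_F$. In the span of the $U_j$, choose a basis $M_1,M_2,\dots$ of maximal volume subject to $\tau_\eta(M_i)\le1$. Write $U=\sum_ic_i(U)M_i$. Comparing with the family in which $M_i$ is replaced by $U/\tau_\eta(U)$ shows that $|c_i(U)|\le\tau_\eta(U)$.

We have $\mathcal A(Z)=\sum_iM_iZ\tilde R_i$, where $\tilde R_i=\sum_jc_i(U_j)R_j$. Since $(\tilde R_i\psi)_k=c_i(U_{\psi,k})$, it follows that $\|\tilde R_i\|\le\Lambda(\mathcal A)+O(\eta)$.

Let $W_\eta$ be spanned by the leading $w=\lfloor l/(20T)\rfloor$ right singular vectors of each $M_i$. Since $\tau(M_i)\le1$,

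$$
\sigma_{w+1}(M_i)^2\le\frac1{w+1-2T}\le\frac{40T}l .
$$

Thus $\operatorname{im}Z\perp W_\eta$ implies $\|\mathcal A(Z)\|\le T\sqrt{40T/l}\,(\Lambda(\mathcal A)+O(\eta))\|Z\|$. Take for $W$ a limit point of $W_\eta$ as $\eta\to0$. □

**Theorem 4.6.** *For every flat step with budget $T\le l/20$ and every $\kappa\ge1$,*

$$
\Pr\{\operatorname{cond}J(A)\le\kappa,\ \operatorname{err}\le l^{-8T}\}\le C\Big(\frac{\kappa T^2\log l}l\Big)^{1/2}.
$$

*If the step is superlinear on $\mathcal Q_{l/2}$, then on some problem in this class*

$$
\operatorname{cond}J(A)>\frac{c\,l}{T^2\log l}
$$

*with probability above $1/2$ for arbitrarily small $\varepsilon$.*

*Proof.* Put $\delta=(\kappa T^2\log l/l)^{1/2}$. We may assume $\delta\le1/9$, so that $80T^2\le l$. After the preparation, $\Pi_XA$ is known. Regard $Z=\Pi_{X^\perp}A$ as a matrix from $V^\perp$ to $X^\perp$. Flatness gives

$$
J(A)=J_*+\mathcal A_1(Z)+\mathcal A_2(Z)^{\mathrm T},
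$$

where $J_*$, $\mathcal A_1$, $\mathcal A_2$ are determined by the history, and the two maps have the form above with at most $T$ terms in total. Write $\Lambda_i=\Lambda(\mathcal A_i)$.

We first show that

$$
\Pr\{\|J(A)\|<\delta\Lambda_i/(4\sqrt l)\}\le2\delta+C/l,\qquad i=1,2. \tag{4.3}
$$

By transposition it suffices to treat $i=1$, and we may assume $\Lambda_1>0$. Let $\psi$ attain the maximum defining $\Lambda_1$. The vector $\mathcal A_2(Z)^{\mathrm T}\psi$ involves at most $T$ products with $Z^{\mathrm T}$. For the proof of (4.3) only, make the corresponding left moves, and call the enlarged space $X'$.

Given the new history and $P$, the vector $J(A)\psi$ is Gaussian. Its covariance has trace $v=\operatorname{tr}(P\Sigma)/n$, where

$$
\Sigma=\sum_k\Pi_{X'^\perp}U_{\psi,k}^{\mathrm T}U_{\psi,k}\Pi_{X'^\perp}.
$$

As $X'^\perp$ has codimension at most $2T$ in $X^\perp$, we have $\operatorname{tr}\Sigma\ge\Lambda_1^2$. By (3.1), $\langle w,Pw\rangle$ has conditional mean $1/2$ and variance $O(1/l)$ for each unit $w\in X'^\perp$. Diagonalizing $\Sigma$ and using Chebyshev's inequality gives $v\ge\Lambda_1^2/(16l)$, except with probability $C/l$.

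For a Gaussian vector $Y$ with any mean and with covariance eigenvalues $v_k$ summing to $v$,

$$
\Pr\{\|Y\|^2\le\delta^2v\}\le e^{1/2}\,\mathbf E\,e^{-\|Y\|^2/(2\delta^2v)}\le e^{1/2}\prod_k\Big(1+\frac{v_k}{\delta^2v}\Big)^{-1/2}\le2\delta .
$$

This proves (4.3).

Return to the end of the preparation. Let $W_1,W_2$ be given by Proposition 4.5, and make at most $l/20$ left moves so that the revealed space contains both. Now form (3.2). On $\mathcal G$, the matrix $A(\zeta)-A(0)$ has norm at most $2$ and range orthogonal to $W_1+W_2$. Therefore

$$
\|J(A(\zeta))-J(A(0))\|\le\Delta:=14T^{3/2}l^{-1/2}(\Lambda_1+\Lambda_2).
$$

Proposition 4.3 applies with $d=1$ and $s_0=\|J(A(0))\|+\Delta$. (If this number vanishes, then $J(A)=0$ on $\mathcal G$, and the case can be discarded.)

On $\mathcal G$ and outside the events in (4.3),

$$
s_0\le\|J(A)\|+2\Delta\le225\,T^{3/2}\|J(A)\|/\delta .
$$

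There, $\operatorname{cond}J(A)\le\kappa$ implies $\sigma_{\min}(J(A))\ge s_0/K$ with $K=225\kappa T^{3/2}/\delta$. The probability in the theorem is thus at most

$$
4\delta+\frac Cl+\frac{C\kappa T^{3/2}\log l}{\delta l}\le C\delta .
$$

The last assertion follows as in Theorem 4.4. □

## 5. A method attaining the bounds

We return to the general problem (1.1). Suppose that $r=\operatorname{rank}F'(\bar x)\ge1$ is known, together with a bound $b$ on $\|F'\|$ and $\|L_{xx}\|$ near $(\bar x,\bar\lambda)$. The method keeps $r$ random combinations of the constraints. It then applies a polynomial preconditioner and the classical scaling of augmented systems [3].

Define a polynomial $q_\nu$ of degree $\nu-1$ by

$$
\sigma q_\nu(\sigma^2)=\nu\int_0^\sigma p_\nu(t^2)\,dt .
$$

By (4.1), $q_\nu>0$ on $[0,1]$, and

$$
\tfrac34\min\{\nu\sigma,\tfrac12\}\le\sigma q_\nu(\sigma^2)\le2,\qquad0\le\sigma\le1. \tag{5.1}
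$$

**Algorithm 5.1.** *Preliminary step.* Fix $\nu\in\{1,\dots,l\}$ and put $\alpha=\nu/l$.

*Initialization step.* Draw a standard Gaussian $l\times r$ matrix $\Omega$ and put $S=\Omega(\Omega^{\mathrm T}\Omega)^{-1/2}$.

*Main step.* At the current point $(x,\lambda)$, let $B=S^{\mathrm T}F'(x)/b$, $H=L_{xx}(x,\lambda)/b$, and $Q=q_\nu(BB^{\mathrm T})$. Solve

$$
J\begin{pmatrix}\Delta x\\u\end{pmatrix}=-\frac1{3b}\begin{pmatrix}\alpha L_x(x,\lambda)\\QS^{\mathrm T}F(x)\end{pmatrix},\qquad J=\frac13\begin{pmatrix}\alpha H&B^{\mathrm T}Q\\QB&0\end{pmatrix}.
$$

Move to $(x+\Delta x,\ \lambda+SQu/\alpha)$ and repeat.

This step has degree $d=2\nu-1$ and uses at most $8\nu$ products. For $\nu=1$ it is flat and uses two.

**Theorem 5.1.** *Let $\Phi(\bar x,\bar\lambda)=0$, let (1.2) hold, and let $r$ and $b$ be as above. For almost every $S$, Algorithm 5.1 converges quadratically to $\bar x$ and an associated multiplier from every starting point close enough to $(\bar x,\bar\lambda)$. Near this pair $\|J\|\le1$. With probability at least $0.99$, there is a neighborhood of the pair in which*

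$$
\|J^{-1}\|\le C'\,l/\nu,
$$

*where $C'$ depends only on $b/\mu$ and $b/\sigma_r(F'(\bar x))$.*

*Proof.* Put $\bar A=F'(\bar x)$, and let the columns of $U$ be an orthonormal basis of $\operatorname{im}\bar A$. Almost surely $S^{\mathrm T}U$ is nonsingular. Then $S^{\mathrm T}\bar A$ has full row rank and the same kernel as $\bar A$. For each starting multiplier $\lambda^0$ there is therefore a unique $\hat w$ such that $\lambda^0+S\hat w$ is a multiplier at $\bar x$, and $\hat w\to0$ as $\lambda^0\to\bar\lambda$.

Since $Q$ is nonsingular, the iterates are those of Newton's method, started at $(x^0,0)$, for

$$
L_x(x,\lambda^0+Sw)=0,\qquad S^{\mathrm T}F(x)=0.
$$

This system has the solution $(\bar x,\hat w)$. For $\lambda^0=\bar\lambda$ its Jacobian there is nonsingular, by (1.2) and the full row rank. Quadratic convergence follows by continuity and the local Newton theorem.

By (5.1), $\|QB\|\le2$, and hence $\|J\|\le1$.

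The matrix $U^{\mathrm T}\Omega$ is standard Gaussian of order $r$. Its least singular value is below $\delta/\sqrt r$ with probability at most $2.35\,\delta$ [16]. Also $\mathbf E\|\Omega\|\le2\sqrt l$ [5]. Thus, with probability at least $0.99$,

$$
\sigma_{\min}(S^{\mathrm T}U)\ge\sigma_{\min}(U^{\mathrm T}\Omega)/\|\Omega\|\ge c/l .
$$

On this event, (5.1) shows that near $\bar x$ the matrix $D=QB/\alpha$ has least singular value at least $\rho=c\,\sigma_r(\bar A)/b$. Near $(\bar x,\bar\lambda)$, the matrix $H$ is positive definite on $\ker D=\ker B$ with constant $\mu/(2b)$.

Suppose that $Hv+D^{\mathrm T}u=h_1$ and $Dv=h_2$. Then, successively,

$$
\|\Pi_{(\ker D)^\perp}v\|\le\frac{\|h_2\|}\rho,\qquad
\|\Pi_{\ker D}v\|\le\frac{2b}\mu\Big(\|h_1\|+\frac{\|h_2\|}\rho\Big),\qquad
\|u\|\le\frac{\|h_1\|+\|v\|}\rho .
$$

The matrix of this system is $3J/\alpha$, so $\|J^{-1}\|\le C'/\alpha$. □

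*Remark 5.1.* On $\mathcal Q_{l/2}$ take $b=2$. The step is then normalized, $\operatorname{err}=0$ almost surely, and $C'$ is absolute. Thus Theorem 4.4 is sharp up to a factor $O(\log l)$ for all odd $d\le l/100$, and so is Theorem 4.6 for $T=2$.

## 6. Comparisons with other approaches

We begin with the optimization literature. Stabilized SQP originates with Wright [18]; see also [19]. Its local convergence was later established under SOSC alone [9] and, for equality constraints, at noncritical multipliers [11]. Izmailov and Uskov [12] developed subspace stabilization, including a nonvanishing variant in the spirit of [10], which requires an approximation of the degeneracy subspace. These works analyze particular methods, and we know of no earlier lower bound on conditioning for a class of them. Within Definition 2.1, Theorem 3.4 shows that the number of Jacobian products in [10] cannot be reduced by more than a constant factor without losing bounded conditioning. Theorems 4.4 and 4.6 show that supplying the rank does not replace the decomposition.

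Randomized completion of singular linear systems is due to Pan and Qian [15] and to Sifuentes, Gimbutas, and Greengard [17]; see also the survey [7]. The random aggregation in Algorithm 5.1 is a version of this idea. The estimate in [17] involves the product of the least singular values of two random square matrices, and the experiments there show large condition numbers at high rank deficiency. For the optimality system, our scaling leaves only one such factor. Section 4 shows that, for normalized or flat steps with bounded budget, the remaining growth is unavoidable up to a logarithm.

Matrix–vector lower bounds are known for determining rank [8] and for solving linear systems [4, 6]. Proposition 3.1 follows the conditioning technique of [4, 8], and the comparison of neighboring ranks in Theorem 3.4 is in the spirit of [8]. Those bounds do not apply directly here, since our subproblem is solved for free and, in section 4, the rank is given.

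The use of Markov's inequality on the cube comes from the polynomial method [13, 2]. Proposition 4.1 is related in purpose to the random restriction results for quantum verifiers in [1], which also concern the largest eigenvalue of a bounded matrix polynomial. The proof of Theorem 4.4 contains a standard resisting-oracle argument, and the basis in Proposition 4.5 is Auerbach's maximal-volume construction.

Finally, we state what is not proved. The theorems concern the conditioning of subproblems, not the difficulty of (2.3). Conjugate gradients reach relative error $\eta$ on these problems with $O(\log(1/\eta))$ products, so the fixed budget is essential. Ill-conditioning also need not destroy accuracy in floating-point arithmetic [18]. We do not cover methods that accumulate Jacobian information over many iterations, or that are superlinear only along special sequences. A logarithmic gap remains in section 4, and we do not know the best dependence on $T$ in Theorem 4.6. For known rank, the ordinary condition number of steps that are not flat is left open.
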